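\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kt}{\tilde\kappa}
\newcommand{\OO}{\mathcal O}
\newcommand{\HS}{\mathrm{HS}}

\title{Level statistics of the steady state of dissipative free fermions\\ in the circular ensemble at any channel number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localisation in the steady state of dissipative free fermions is diagnosed by the level statistics of the modular Hamiltonian. We determine these statistics for the circular version of the zero-dimensional Thompson--Kamenev model. In it, $N$ levels are subjected periodically to a Haar-random unitary evolution, $M$ loss channels and $M$ gain channels, with isotropic couplings and beta-distributed transmissions. The control parameter is the dimensionless conductance $g$ of the stronger contact. We prove that the steady-state occupations can be coupled to the eigenvalues of a Jacobi unitary ensemble so that, on average, all but $4N/\sqrt g$ of them coincide exactly. Hence, for $g\to\infty$ at any rate and any ratio $M/N$, the spacing statistics averaged over the spectrum are those of Wigner and Dyson, and the density of the modular energies is an elementary function. For $N\to\infty$ and $g\to0$, with contacts of comparable strength and any $M$, we prove that the spacing statistics are Poissonian. The proofs rest on an exact formula: weighted by the inverse of one determinant, the occupations form a free Fermi gas. The limiting statistics at finite $g$, and the static ensemble with a Gaussian Hamiltonian, are not obtained.
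\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Free fermions with linear gain and loss relax to a state $\hat\rho\propto\exp(-\hat c^\dagger H_{\rm st}\hat c)$~\cite{Prosen}. The eigenvalues $\beta_j$ of $H_{\rm st}$ are the modular energies, and its eigenvectors are the natural orbitals. In lattice models, localisation of this state is detected by comparing the spacings of the $\beta_j$ with the Wigner--Dyson and Poisson laws~\cite{THK}. The method presupposes that a structureless open system, such as the random-matrix model of Thompson and Kamenev~\cite{TK}, has Wigner--Dyson modular energies. Numerical studies of a related ensemble support this, and show a crossover to Poisson statistics at weak dissipation~\cite{Costa}.

Parfenov and Burmistrov~\cite{PB} single out this zero-dimensional problem as the starting point for a theory of localisation in open systems. They compute the mean density of the $\beta_j$ when the number of channels per level, $m=M/N$, is large. The correlations between the $\beta_j$ are harder. The steady state solves a Lyapunov equation and depends nonlinearly on the disorder. At $m\ll1$ the baths also supply far fewer random parameters than $H_{\rm st}$ has entries.

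Our approach is suggested by a formula of Ref.~\cite{PB}. At large $m$ the entries of $H_{\rm st}$ in the eigenbasis of the Hamiltonian have variances proportional to $s^2/[s^2+(E-E')^2]$, where $s$ is the relaxation rate. The same profile arises in the ensemble of Moshe, Neuberger and Shapiro~\cite{MNS}, whose levels form a free Fermi gas. The two differ essentially by a weight, the normalisation of a Gaussian integral. We show that this relation has an exact counterpart at every channel number, provided the Gaussian ensemble is replaced by a circular one. The weight becomes the Jacobian of the steady-state equation, and it is bounded by one. This bound transfers the level statistics from the Fermi gas to the steady state when the conductance $g$ of a contact is large. When $g$ is small, the same formula shows that the natural orbitals are approximate eigenstates of the one-period evolution, and Poisson statistics follow.

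Section~\ref{sec:model} defines the ensemble and states the results. The Fermi gas is derived in Sec.~\ref{sec:gas}. Sections~\ref{sec:large} and \ref{sec:small} treat $g\gg1$ and $g\ll1$. Earlier work is discussed in Sec.~\ref{sec:earlier} and open questions in Sec.~\ref{sec:conclusion}. Three calculations are placed in the Appendices.

\section{Model and main results}\label{sec:model}

\subsection{The circular ensemble}

For a quadratic Lindbladian with Hamiltonian $H_0$, loss matrix $\Gamma$ and gain matrix $\tilde\Gamma$, the occupation matrix $n_{jk}=\tr(\hat\rho\,\hat c_k^\dagger\hat c_j)$ obeys
\begin{equation}\label{eq:kinetic}
\partial_tn=-i[H_0,n]-\tfrac12\{\Gamma,n\}+\tfrac12\{\tilde\Gamma,1-n\}.
\end{equation}
We let the terms act one after another. The Hamiltonian gives $n\mapsto UnU^\dagger$. A loss channel $\Gamma=\mu^\dagger\mu$, with a row vector $\mu$, acting for unit time gives
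\[
n\mapsto SnS,\qquad S=e^{-\mu^\dagger\mu/2}=(1-bb^\dagger)^{1/2}.
\]
Here $b\in\mathbb C^N$, and $|b|^2<1$ is the transmission of the channel. A gain channel acts in the same way on $1-n$. One period consists of $U$, then $M$ loss channels, then $M$ gain channels. The disorder is drawn once and is the same in every period.

In the \emph{circular ensemble} $U$ is Haar distributed on $U(N)$. The vectors $b_1,\dots,b_{2M}$ are independent of $U$ and of each other, with densities on the unit ball proportional to
\begin{equation}\label{eq:b}
(1-|b_i|^2)^{\alpha_i-1},\qquad \alpha_v=\kappa+v,\quad\alpha_{M+v}=\kt+v\quad(1\le v\le M).
\end{equation}
The parameters $\kappa,\kt\ge0$ set the strengths of the two contacts. Since the $b_i$ are isotropic, an independent Haar matrix can be inserted before each channel without changing the law of the map over one period. We therefore put
\[
T_i=(1-b_ib_i^\dagger)^{1/2}U_i,\qquad T=T_M\cdots T_1,\qquad \tilde T=T_{2M}\cdots T_{M+1},\qquad A=\tilde TT .
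\]
We write $P$ for the law of $\omega=(T_1,\dots,T_{2M})$ and $\av\cdot$ for the average. An initial matrix $n^0$ evolves as
\begin{equation}\label{eq:steps}
n^i=T_in^{i-1}T_i^\dagger\quad(i\le M),\qquad 1-n^i=T_i(1-n^{i-1})T_i^\dagger\quad(i>M).
\end{equation}
The steady state $n$ is the fixed point $n^{2M}=n^0$, that is,
\begin{equation}\label{eq:stein}
n=AnA^\dagger+1-\tilde T\tilde T^\dagger .
\end{equation}
It is almost surely unique (Lemma~\ref{lem:schur}). Its eigenvalues $x_1<\dots<x_N$ are the occupations, and $\beta_j=\ln[(1-x_j)/x_j]$.

The choice \eqref{eq:b} is the usual one for a chaotic cavity. Consider a Haar-distributed $N\times(N+v)$ matrix with orthonormal rows. Its last column $b$ has density $\propto(1-|b|^2)^{v-1}$, and the rest is $(1-bb^\dagger)^{1/2}$ times an independent matrix of the same kind. By induction, $T$ is the square block of such a matrix $(T,B_0)$ of size $N\times(N+M)$, weighted by $|\det T|^{2\kappa}$. The same holds for $(\tilde T,\tilde B)$ with $\kt$. With $B=\tilde TB_0$ we have
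\[
AA^\dagger+BB^\dagger+\tilde B\tilde B^\dagger=1 .
\]
For $\kappa=0$ and $\kt=M$, the triple $(A,B,\tilde B)$ consists of $N$ rows of a Haar matrix from $U(N+2M)$ (Appendix~\ref{app:flow}). This is the cavity with two ideal leads.

The matrix $n$ is also the steady state of the time-independent equation \eqref{eq:kinetic} with $M$ channels of each kind. Indeed, one may take
\[
iH_0+\tfrac12(\Gamma+\tilde\Gamma)=(1+A)^{-1}(1-A),\qquad \Gamma=2(1+A)^{-1}BB^\dagger(1+A^\dagger)^{-1},
\]
and the same formula with $\tilde B$ for $\tilde\Gamma$. In this static form the Hamiltonian and the couplings are correlated.

The conductance of the loss contact is $\av{\tr(1-TT^\dagger)}=NM/(N+M+\kappa)$. The larger of the two conductances is
\begin{equation}\label{eq:g}
g=\frac{NM}{N+M+\min(\kappa,\kt)}<\min(N,M).
\end{equation}
For weak contacts the loss and gain rates per period are $\gamma\simeq M/\kappa$ and $\tilde\gamma\simeq M/\kt$. Then $g$ is of the order of $Ns$, where $s=\gamma+\tilde\gamma$, which is the relaxation rate in units of the level spacing of $U$.

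\subsection{Results}

Let $a=\kappa+M$ and $\tilde a=\kt$. The Jacobi unitary ensemble is the law $\mathbb D_0$ with density proportional to
\begin{equation}\label{eq:jue}
V(y)^2\prod_jw(y_j),\qquad V(y)=\prod_{j<l}(y_l-y_j),\qquad w(y)\propto y^a(1-y)^{\tilde a},
\end{equation}
on $0<y_1<\dots<y_N<1$. For two configurations let $d(x,y)$ be the number of points of $x$ that are not points of $y$.

\begin{theorem}\label{thm:couple}
Let $N,M\ge1$ and $\kappa,\kt\ge0$. Draw the disorder from a law $P'$ whose relative entropy with respect to $P$ is $\mathcal K<\infty$; the circular ensemble itself has $\mathcal K=0$. Then the occupations $x$ can be coupled to $y\sim\mathbb D_0$ so that
\[
\mathbb E\,d(x,y)\le N\sqrt{\frac{14}g+\frac{2\mathcal K}N}.
\]
\end{theorem}

We measure the level statistics without unfolding. For $r\ge2$ and a continuous function $\Phi$ on the simplex $\{p\in[0,1]^r:\sum p_i=1\}$, put
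\begin{equation}\label{eq:O}
\OO_\Phi(x)=\frac1N\sum_{j=1}^{N-r}\Phi\Big(\frac{x_{j+1}-x_j}{x_{j+r}-x_j},\dots,\frac{x_{j+r}-x_{j+r-1}}{x_{j+r}-x_j}\Big).
\end{equation}
The gap ratio used in Ref.~\cite{THK} corresponds to $r=2$. Let $\Phi_{\sin}$ and $\Phi_{\rm P}$ be the corresponding means per level in the sine process and in the Poisson process. Thus $\Phi_{\rm P}$ is the uniform average of $\Phi$ over the simplex. Let $\varrho_{\rm st}(\beta)$ be the mean density of the modular energies, normalised to one.

\begin{theorem}\label{thm:stat}
Consider any sequence of parameters $(N,M,\kappa,\kt)$.

\emph{(a)} Let $g\to\infty$ and $\mathcal K/N\to0$. Then $\OO_\Phi\to\Phi_{\sin}$ in probability. The cumulative distribution function of $\varrho_{\rm st}$ differs by $o(1)$, uniformly, from that of
\begin{equation}\label{eq:density}
\varrho(\beta)=\frac{2N+a+\tilde a}{2\pi N}\,\big[(x_+-x)(x-x_-)\big]_+^{1/2},\qquad x=\frac1{1+e^\beta},
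\end{equation}
where $x_\pm=\big[\sqrt{(N+a)(N+a+\tilde a)}\pm\sqrt{N(N+\tilde a)}\big]^2/(2N+a+\tilde a)^2$.

\emph{(b)} In the circular ensemble let $N\to\infty$ and $g\to0$, with $\kappa/\kt$ bounded away from $0$ and $\infty$. Then $\OO_\Phi\to\Phi_{\rm P}$ in probability. Moreover, the natural orbitals $u_j$ satisfy $\frac1N\sum_j|u_j^\dagger Au_j|\to1$ in probability.

In both parts $\OO_\Phi$ may be formed from the occupations or from the modular energies.
\end{theorem}

Neither part imposes a rate on $g$ or a relation between $M$ and $N$. For ideal leads $g=NM/(N+M)$, so for $N\to\infty$ any diverging number of channels gives Wigner--Dyson statistics. In this case Eq.~\eqref{eq:density} reads
\[
\varrho(\beta)=\frac1{2\pi}\big[1+2m-(1+m)^2\tanh^2(\beta/2)\big]_+^{1/2}.
\]
It tends to $1/[2\pi\cosh(\beta/2)]$ for $m\to0$.

The crossover does not depend on the special law \eqref{eq:b}. It also occurs with the Gaussian jump operators of Refs.~\cite{TK,PB}.

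\begin{corollary}\label{cor:gauss}
Keep $U$ Haar distributed and the channels acting in turn. Let the entries of the vectors $\mu$ be independent complex Gaussians, of variance $\gamma/M$ for loss and $\tilde\gamma/M$ for gain. Let $N\to\infty$ with $M/N\to m\in(0,\infty)$ and $\gamma/\tilde\gamma$ fixed, and put $s=\gamma+\tilde\gamma$. In probability, $\OO_\Phi\to\Phi_{\rm P}$ if $s\ll N^{-1}$, and $\OO_\Phi\to\Phi_{\sin}$ if $N^{-1}\ll s\ll N^{-1/2}$.
\end{corollary}

\section{The weighted steady state is a free Fermi gas}\label{sec:gas}

\subsection{One channel and the Jacobian}

Let $x^i$ be the ordered spectrum of $n^i$. For $i\le M$ define
\[
k_i(x,y)=\alpha_i\,y^{\alpha_i-1}x^{-\alpha_i}\,\mathbf 1(y<x).
\]
For $i>M$ use the same formula with $1-x$ and $1-y$ in place of $x$ and $y$. Suppose that $n^0$ is deterministic, with simple spectrum in $(0,1)$. Given the preceding steps, $n^i$ is unitarily invariant in law, and $x^i$ has the density (Appendix~\ref{app:channel})
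\begin{equation}\label{eq:step}
\prod_{k=0}^{N-1}\frac{\alpha_i+k}{\alpha_i}\;\frac{V(x^i)}{V(x^{i-1})}\;\det\big[k_i(x^{i-1}_j,x^i_l)\big]_{j,l}.
\end{equation}
The determinant equals $\prod_jk_i(x_j^{i-1},x^i_j)$ if the two spectra interlace, and vanishes otherwise.

For a set $S$ of $N$ non-negative integers, and $S_0=\{0,\dots,N-1\}$, put
\[
\theta_k=\prod_{i=1}^{2M}\frac{\alpha_i}{\alpha_i+k},\qquad\theta_S=\prod_{k\in S}\theta_k,\qquad\Theta=\theta_{S_0},\qquad Z=\sum_S\frac{\theta_S}\Theta .
\]
The sum $Z$ is finite because $\theta_k=O(k^{-2})$. If the spectral radius of $A$ is less than one, the linear map $n\mapsto n-AnA^\dagger$ on Hermitian matrices has the determinant
\begin{equation}\label{eq:J}
J=\det(1-A\otimes\bar A)=\exp\Big(-\sum_{k\ge1}\frac{|\tr A^k|^2}k\Big)\le1 .
\end{equation}

\begin{lemma}\label{lem:schur}
Let $s_\lambda$ be the Schur polynomials in $N$ variables, and $S(\lambda)=\{\lambda_j+N-j\}$. Then
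\[
\av{s_\lambda(A)\overline{s_{\lambda'}(A)}}=\delta_{\lambda\lambda'}\,\theta_{S(\lambda)}/\Theta .
\]
The spectral radius of $A$ is almost surely less than one, and $\av{J^{-1}}=Z$.
\end{lemma}

\begin{proof}
The matrix $A$ has the same law as $AU$ with an independent Haar matrix $U$. By Schur orthogonality the average equals $\delta_{\lambda\lambda'}\av{s_\lambda(AA^\dagger)}/s_\lambda(1)$. A loss kernel multiplies the monomial $x^k$ by $\alpha_i/(\alpha_i+k)$. Equation~\eqref{eq:step} and the Andr\'eief identity therefore give
\[
\av{s_\lambda(T_ixT_i^\dagger)}=s_\lambda(x)\prod_{k\in S(\lambda)}\frac{\alpha_i}{\alpha_i+k}\prod_{k\in S_0}\frac{\alpha_i+k}{\alpha_i}.
\]
By continuity this holds for all $0\le x\le1$. We apply it to all $2M$ factors of $A$, starting from $x=1$, and obtain the first claim.

It follows that $\sum_\lambda|s_\lambda(A)|^2$ has mean $Z$. In particular, the Taylor coefficients $s_{(k)}(A)$ of $1/\det(1-zA)$ are almost surely square summable, so there is no pole in $|z|\le1$. By the Cauchy identity the sum over $\lambda$ equals $J^{-1}$.
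\end{proof}

\subsection{The weighted ensemble}

Let $P_*=P/(ZJ)$, with average $\av\cdot_*$. Let $p_k$ be the orthonormal polynomials of the probability density $w$ in Eq.~\eqref{eq:jue}. Let $\mathbb D_S$ be the law of $N$ free fermions in the states $p_k\sqrt w$, $k\in S$. Its density on ordered configurations is $\det[p_k(x_j)]^2\prod_jw(x_j)$, and $\mathbb D_{S_0}=\mathbb D_0$.

We also need an action of phases. Given $n^0$ such that all $n^i$ have simple spectra, let $\Pi_j^{i}$ be the eigenprojections of $n^{i}$. For $\phi\in(\mathbb R/2\pi\mathbb Z)^{2M\times N}$ replace
\begin{equation}\label{eq:phase}
T_i\mapsto T_i\sum_je^{i\phi_{ij}}\Pi^{i-1}_j .
\end{equation}
This changes none of the $n^i$.

\begin{proposition}\label{prop:gas}
Start the evolution \eqref{eq:steps} from the steady state. Under $P_*$ the array $(x^0,\dots,x^{2M-1})$ has the density
\begin{equation}\label{eq:array}
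\frac1{Z\Theta}\prod_{i=1}^{2M}\det\big[k_i(x^{i-1}_j,x^i_l)\big],\qquad x^{2M}=x^0 .
\end{equation}
The law $P_*$ is invariant under the maps \eqref{eq:phase}. For every function $f\ge0$ of the occupations,
\begin{equation}\label{eq:major}
\av f\le\av{J^{-1}f}=\sum_S\frac{\theta_S}\Theta\,\mathbb D_S(f).
\end{equation}
\end{proposition}

\begin{proof}
We first integrate the function \eqref{eq:array} over $x^1,\dots,x^{2M-1}$. By the Andr\'eief identity the kernels compose inside the determinants. The $M$ loss kernels compose to multiplication of $x$ by a $\mathrm{Beta}(\kappa+1,M)$ variable. The gain kernels compose to multiplication of $1-x$ by a $\mathrm{Beta}(\kt+1,M)$ variable.

These are the two conditional laws of a pair $(X,Y)$ for which $(Y,X-Y,1-X)$ has the Dirichlet law with parameters $(\kappa+1,M,\kt+1)$. Here $X$ has the density $w$. Let $w'$ be the density of $Y$, with orthonormal polynomials $q_k$. The conditional expectations given $X$ and given $Y$ are mutually adjoint, and both preserve the degree of a polynomial. Their composition multiplies the coefficient of the leading power $x^k$ by $\theta_k$. Hence the joint density of $(X,Y)$ is $w(x)w'(y)h(x,y)$ with
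\[
h(x,y)=\sum_k\sqrt{\theta_k}\,p_k(x)q_k(y),
\]
the series converging in $L^2(w\otimes w')$. The required integral is
\[
\frac{\prod_jw(x_j)}{Z\Theta}\int\det[h(x_j,y_l)]^2\prod_lw'(y_l)\,\dd y
=\sum_S\frac{\theta_S}{Z\Theta}\det[p_k(x_j)]_{k\in S}^2\prod_jw(x_j).
\]
In particular, the function \eqref{eq:array} has total mass one.

Now let $F(\omega,n^0)$ be bounded and continuous. Suppose it vanishes unless the array generated from $n^0$ lies in a compact set of arrays in $(0,1)$ that interlace strictly around the cycle. For an approximate identity $\delta_\epsilon$ on the Hermitian matrices put
\[
I_\epsilon(F)=\int\dd n^0\,\big\langle F(\omega,n^0)\,\delta_\epsilon(n^0-n^{2M})\big\rangle .
\]
At fixed $\omega$ the map $n^0\mapsto n^0-n^{2M}$ is affine with determinant $J$, and it vanishes at the steady state $n$. Since $\av{J^{-1}}<\infty$, dominated convergence gives $I_\epsilon(F)\to\av{J^{-1}F(\omega,n)}$.

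If $F$ depends only on the array, we can instead average over $\omega$ first, using Eq.~\eqref{eq:step}. Lebesgue measure on Hermitian matrices induces the measure $c_NV(x)^2\dd x$ on spectra. The matrix $n^{2M}$ is unitarily invariant, so its density is that of its spectrum divided by $c_NV(x^{2M})^2$. On the support of $F$ this density is continuous near $n^{2M}=n^0$. In the limit the factor $c_NV^2$ cancels against the one from $\dd n^0$, and the ratios of Vandermonde determinants cancel around the cycle. Thus $I_\epsilon(F)$ tends to $Z$ times the integral of $F$ against \eqref{eq:array}.

This identifies the law of the array on the strictly interlacing set. Both measures have total mass one, so nothing lies outside that set. Equation~\eqref{eq:major} follows from the first step and $J\le1$.

Finally, at fixed $n^0$ the map \eqref{eq:phase} preserves $P$. Indeed, $T_i$ is right-invariant and $n^{i-1}$ depends only on the preceding steps. The map also preserves $n^{2M}$, and hence $I_\epsilon(F)$. Letting $\epsilon\to0$ proves the invariance of $P_*$.
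\end{proof}

\section{Large conductance: the Jacobi ensemble}\label{sec:large}

Equation~\eqref{eq:major} bounds the steady state by a Fermi gas whose ground state is the Jacobi ensemble. At large $g$ this gas has few excitations, and each excitation changes only one point.

\paragraph{Counting the excitations.}
Let $M\ge2$ and $\kappa_0=\min(\kappa,\kt)$. Then
\[
\frac{\theta_k}{\theta_{k-1}}\le\frac{\kappa_0+k}{\kappa_0+M+k},
\]
and for $k\le N$ the right-hand side is at most $1-g/N$. With rising factorials $(c)_l$, it follows that
\[
\sum_{k<N}\frac{\theta_{N-1}}{\theta_k}\le\frac Ng,\qquad
\sum_{k\ge N}\frac{\theta_k}{\theta_{N-1}}\le\sum_{l\ge1}\frac{(\kappa_0+N)_l}{(\kappa_0+N+M)_l}=\frac{\kappa_0+N}{M-1}\le\frac{2N}g .
\]
A set $S$ has equally many particles $S\setminus S_0$ and holes $S_0\setminus S$. Dropping this constraint, we obtain for $0\le t\le1$
\begin{equation}\label{eq:excite}
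\sum_S\frac{\theta_S}\Theta\,e^{t|S\setminus S_0|}\le\prod_{k\ge N}\Big(1+e^t\frac{\theta_k}{\theta_{N-1}}\Big)\prod_{k<N}\Big(1+\frac{\theta_{N-1}}{\theta_k}\Big)\le e^{7N/g}.
\end{equation}

\paragraph{The effect of an excitation.}
We use the following theorem~\cite{Goldman,Lyons}. If $\mathcal H\subset\mathcal H'$ are finite-dimensional subspaces of $L^2$, the determinantal processes of the two projections can be coupled so that the first is a subset of the second.

Let $f$ be measurable, with $|f(x)-f(y)|\le d(x,y)$. Coupling through the process of $S\cap S_0$ gives
\begin{equation}\label{eq:mean}
|\mathbb D_S(f)-\mathbb D_0(f)|\le|S\setminus S_0| .
\end{equation}
Next reveal the points of $\mathbb D_S$ one at a time, in random order. Given the revealed points, the others form the determinantal process of the subspace of functions vanishing at those points. Each new point lowers the dimension by one. By the coupling theorem it changes the conditional mean of $f$ by at most one. Azuma's inequality gives
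\begin{equation}\label{eq:azuma}
\mathbb D_S\big(e^{t[f-\mathbb D_S(f)]}\big)\le e^{Nt^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:couple}]
Put $t=\sqrt{14/g+2\mathcal K/N}$. Since $d\le N$, we may assume $t<1$, and then $M\ge2$. Equations~\eqref{eq:major} and \eqref{eq:excite}--\eqref{eq:azuma} give
\[
\ln\av{e^{t[f-\mathbb D_0(f)]}}\le Nt^2/2+7N/g .
\]
By the variational formula for the relative entropy,
\[
\mathbb E_{P'}f-\mathbb D_0(f)\le\frac1t\Big(\mathcal K+\frac{Nt^2}2+\frac{7N}g\Big)=Nt .
\]
The metric $d$ is bounded and lower semicontinuous. The Kantorovich--Rubinstein theorem~\cite[Theorem~1.14]{Villani} then provides the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(a)]
By Eq.~\eqref{eq:g}, $N\to\infty$. Appendix~\ref{app:jacobi} shows, for arbitrary sequences $a,\tilde a$, that $\mathbb D_0(\OO_\Phi)\to\Phi_{\sin}$ and that the mean distribution function under $\mathbb D_0$ approaches that of \eqref{eq:density}. Changing one point changes $N\OO_\Phi$ by at most $4(r+1)\sup|\Phi|$. Hence $\OO_\Phi$ is concentrated under $\mathbb D_0$, by Eq.~\eqref{eq:azuma}. Theorem~\ref{thm:couple} transfers both statements to the steady state.

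It remains to pass from occupations to modular energies. The logarithm of $|\dd x/\dd\beta|$ is $1$-Lipschitz in $\beta$. The normalised gaps in Eq.~\eqref{eq:O} therefore change by at most a factor $e^{|\beta_{j+r}-\beta_j|}$. By Appendix~\ref{app:jacobi}, all but an arbitrarily small mean fraction of the $\beta_j$ lie in an interval of bounded length. So the factor tends to one for all but $o(N)$ indices. The reversal of the order is harmless, because the limiting process is reflection invariant.
\end{proof}

\section{Small conductance: Poisson statistics}\label{sec:small}

We now assume the hypotheses of Theorem~\ref{thm:stat}(b), with $g$ small. Constants $C$ depend only on the bounds on $\kappa/\kt$. Put
\[
s=\frac M\kappa+\frac M\kt,\qquad \Delta=\frac1{N\sqrt M}.
\]
Then $\kappa\asymp\kt\asymp NM/g$ and $Ns\asymp g$. The scale $\Delta$ will turn out to be the spacing of the occupations.

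The bound $J\le1$ is now too crude, but $P$ still has relative entropy $O(N)$ with respect to $P_*$. This suffices to show that $A$ is almost diagonal in the basis of natural orbitals. We then find a deformation of the baths which hardly changes $P$ and displaces the occupations almost independently.

\subsection{Comparison with independent levels}

Call $(x_j^0,\dots,x_j^{2M-1})$ the \emph{loop} of level $j$. Let $\mathfrak q$ be the law \eqref{eq:array} for $N=1$, whose normalisation is $z=\sum_k\theta_k$. Let $\av\cdot_{\rm ind}$ be the average over $N$ independent loops of law $\mathfrak q$.

Proposition~\ref{prop:gas} with $N=1$ describes $\mathfrak q$ explicitly. Take independent exponential variables $e_i$ of rates $\alpha_i$. Step $i$ multiplies $x$, or $1-x$ if $i>M$, by $e^{-e_i}$. With $L=\sum_{i\le M}e_i$ and $\tilde L=\sum_{i>M}e_i$, the periodic orbit starts at
\begin{equation}\label{eq:loop}
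\frac{1-x^0}{x^0}=\frac{1-e^{-L}}{e^{\tilde L}-1},\qquad\text{and carries the weight}\quad\frac{1}{z\,(1-e^{-L-\tilde L})}.
\end{equation}
We have $\theta_{k+1}/\theta_k\ge\theta_1\ge e^{-s}$, so $z\ge1/s$. Also, $L+\tilde L$ is at least a $\mathrm{Gamma}(2M)$ variable divided by $C\kappa$, and $2M\ge2$. Hence $z\le C/s$, and the weight in \eqref{eq:loop} is bounded in $L^{3/2}$.

\begin{lemma}\label{lem:entropy}
For every function $F\ge0$ of the disorder, $\av F\le CN+\ln\av{e^F}_*$. If $F$ is a symmetric function of the loops, then also $\av F\le CN+\ln\av{e^F}_{\rm ind}$.
\end{lemma}

\begin{proof}
For $k\ge N$ the Murnaghan--Nakayama rule writes $\tr A^k$ as a signed sum of $N$ hook Schur polynomials of degree $k$. Lemma~\ref{lem:schur} gives $\av{|\tr A^k|^2}\ge Ne^{-sk}$. By Eq.~\eqref{eq:J} and Jensen's inequality,
\[
N\Big(\ln\frac1{Ns}-1\Big)\le\av{\ln J^{-1}}\le\ln Z\le\ln\frac{z^N}{N!\,\Theta}\le N\ln\frac1{Ns}+CN .
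\]
In the last step we used $\Theta\ge e^{-sN^2}\ge e^{-N}$. Thus the relative entropy of $P$ with respect to $P_*$, which is $\ln Z-\av{\ln J^{-1}}$, is at most $CN$. This proves the first inequality.

The density \eqref{eq:array} is a product over the loops, restricted to interlacing arrays. Hence
\[
\av{e^F}_*\le\frac{z^N}{N!\,\Theta Z}\av{e^F}_{\rm ind}\le e^{CN}\av{e^F}_{\rm ind},
\]
which proves the second.
\end{proof}

For $i\le M$ put $e_{ij}=\ln(x_j^{i-1}/x_j^i)$. The following quantity measures the motion of level $j$ during the loss steps, with the common drift removed:
\[
r_j=\Big(\sum_{i\le M}e_{ij}^2\Big)^{1/2}+\max_{i\le M}\Big|\sum_{l\le i}\big(e_{lj}-\alpha_l^{-1}\big)\Big| .
\]
Let $A_{jj}=u_j^\dagger Au_j$ and $\varphi_j=\arg A_{jj}$, chosen uniformly at random if $A_{jj}=0$. Divide the circle into $R\ge2$ equal arcs, and call the arc containing $\varphi_j$ the \emph{colour} of level $j$.

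\begin{lemma}\label{lem:apriori}
Under $P$ the following hold.
\begin{enumerate}
\item[(a)] For $0<\eta<1$, the mean fraction of gaps $x_{j+1}-x_j$ that are at most $\eta\Delta$ is at most $C/\ln(1/\eta)$.
\item[(b)] There is a bounded sequence $\beta_*$ such that the mean fraction of levels with $|\beta_j-\beta_*|>K/\sqrt M$ tends to zero as $N\to\infty$ and then $K\to\infty$.
\item[(c)] $\av{\sum_jr_j}\le CgN\Delta$.
\item[(d)] The mean fraction of levels that share their colour with one of the $K$ preceding levels is at most $[C+\ln(1+K)]/\ln R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $\mathfrak q$ the density of $x^0$ is $z^{-1}\int k_-(x,y)k_+(y,x)\,\dd y$, where $k_-$ and $k_+$ are the composed loss and gain kernels. The two beta densities are log-concave with variances of order $M/\kappa^2$, so they are at most $C\kappa/\sqrt M$.

For $x\le\frac12$ this bounds $k_+$, and $k_-$ integrates to one. For $x>\frac12$ it bounds $k_-$, and $\int k_+(y,x)\,\dd y\le(\kt+M)/\kt\le2$. Therefore the density of $x^0$ is at most $Cs\kappa/\sqrt M\le C\sqrt M$.

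Insert independent points one at a time. An insertion raises the number $\mathcal N$ of small gaps by at most two, and it does so with conditional probability at most $C\eta$. Hence $\av{\eta^{-\mathcal N/2}}_{\rm ind}\le C^N$, and Lemma~\ref{lem:entropy} applies.

(b) For the unweighted exponentials, $\sqrt M\ln(L/\mathbb EL)$ and $\sqrt M\ln(\tilde L/\mathbb E\tilde L)$ are tight, and $\tilde L\to0$ in probability. Define $\beta_*$ by inserting $\mathbb EL$ and $\mathbb E\tilde L$ in Eq.~\eqref{eq:loop}. Then $\sqrt M(\beta-\beta_*)$ is tight. By H\"older's inequality it is also tight under $\mathfrak q$. If a set of loops has $\mathfrak q$-measure $p$, Lemma~\ref{lem:entropy} bounds the mean fraction of loops in it by $C/\ln(1/p)$.

(c) For the unweighted exponentials, $\mathbb E\exp(c\kappa r_j/\sqrt M)\le C$ with a small constant $c$. For the first term of $r_j$, Jensen's inequality bounds the $p$-th moment, $p\ge2$, by $p!\,(\sqrt M/\kappa)^p$. For the second term we use Doob's inequality. By H\"older's inequality the bound holds under $\mathfrak q$ with a smaller $c$. Now apply Lemma~\ref{lem:entropy}, noting that $\sqrt M/\kappa\le Cg\Delta$.

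(d) The phases $\phi_{1j}$ in Eq.~\eqref{eq:phase} multiply $A_{jj}$ by $e^{i\phi_{1j}}$. Under $P_*$ the colours are therefore independent and uniform. The number $\mathcal N$ of levels in question obeys $\av{R^{\mathcal N}}_*\le(1+K)^N$, and Lemma~\ref{lem:entropy} applies.
\end{proof}

\subsection{The natural orbitals have sharp quasi-energies}

We write $o_P(N)$ for a quantity which, divided by $N$, tends to zero in $P$-probability.

\begin{lemma}\label{lem:diag}
In the basis of natural orbitals, $\|A-\operatorname{diag}(e^{i\varphi_j})\|^2_\HS=o_P(N)$.
\end{lemma}

\begin{proof}
For $i\le M$ the matrix $O_i=(n^i)^{-1/2}T_i(n^{i-1})^{1/2}$ is unitary. We write it in the ordered eigenbases of $n^i$ and $n^{i-1}$, choosing the phases of the basis vectors successively so that $(O_i)_{jj}\ge0$. Put $\xi^i_{jk}=|\ln(x^i_j/x^i_k)|$. Appendix~\ref{app:channel} gives
\begin{equation}\label{eq:cross}
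1-(O_i)_{jj}^2\le\sum_{k\ne j}\frac{\sinh(e_{ij}/2)\sinh(e_{ik}/2)}{\sinh(\xi^{i-1}_{jk}/2)\sinh(\xi^i_{jk}/2)} .
\end{equation}

\emph{Isolated levels.} Let $\eta=g^{1/4}$. If $\sum_kr_k\le\eta^2N\Delta$, define
\[
\mathcal J=\big\{j:\ 4r_j\le\eta\Delta,\ \ \xi^0_{jk}\ge\max(\eta\Delta,4r_k)\ \text{for all }k\ne j\big\}.
\]
Otherwise let $\mathcal J$ be empty. By Lemma~\ref{lem:apriori}(c), the second case has probability $O(\eta^2)$.

Since $\xi^0_{jk}\ge|x_j-x_k|$, part (a) of that lemma shows that all but $o_P(N)$ levels are isolated, in the sense that $\xi^0_{jk}\ge\eta\Delta$ for all $k\ne j$. Each level $k$ has at most $8r_k/(\eta\Delta)$ other isolated levels within distance $4r_k$. The conditions involving $r_j$ and $r_k$ thus exclude at most $12\eta N$ further levels. Hence $N-|\mathcal J|=o_P(N)$.

For $j\in\mathcal J$ and $k\ne j$ we have $r_j+r_k\le\xi^0_{jk}/2$. So at all steps $\xi^i_{jk}\ge\xi^0_{jk}/2\ge\max(r_j,r_k)$. We apply $\sinh u/\sinh v\le u/v$, valid for $u\le v$, to Eq.~\eqref{eq:cross}, and sum over $i$ by the Cauchy--Schwarz inequality. With $\sigma_i=2\sum_{j\in\mathcal J}[1-(O_i)_{jj}]$ this gives
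\begin{equation}\label{eq:sigma}
\sum_{i\le M}\sigma_i\le8\sum_kr_k\sum_{j\in\mathcal J,\,j\ne k}\frac{r_j}{(\xi^0_{jk})^2}\le2\eta\Delta\cdot\frac{\pi^2}{3(\eta\Delta)^2}\sum_kr_k\le8\eta N .
\end{equation}

\emph{Averaging over phases.} Apply the map \eqref{eq:phase} with independent uniform phases, keeping the eigenbases fixed. It does not change $\mathcal J$. Up to a diagonal unitary factor on the left, it turns $O_M\cdots O_1$ into $W_M$, where
\[
W_i=D_i^{-1}O_iD_i\,W_{i-1},\qquad W_0=1,
\]
and the $D_i$ are independent uniform diagonal unitaries. Put $X_i=\operatorname{Re}\sum_{j\in\mathcal J}(W_i)_{jj}$. Then
\[
X_i-X_{i-1}=\operatorname{Re}\sum_{j\in\mathcal J}\sum_k\overline{(D_i)_{jj}}\,(D_i)_{kk}\,(O_i-1)_{jk}\,(W_{i-1})_{kj}.
\]
The mean of this expression over $D_i$ is at least $-\sigma_i/2$.

Let $E_i$ be the matrix $O_i-1$ with the rows outside $\mathcal J$ set to zero, so that $\|E_i\|_\HS^2=\sigma_i$. The rows and columns of $W_{i-1}$ are unit vectors. Changing the $l$-th phase of $D_i$ therefore changes the expression by at most twice the sum of the norms of the $l$-th row and the $l$-th column of $E_i$. The squares of these bounds add up to at most $16\sigma_i$. McDiarmid's bound on the exponential moment gives, for $t>0$,
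\[
\mathbb E_{D_i}\,e^{-t(X_i-X_{i-1})}\le e^{(t/2+2t^2)\sigma_i}.
\]
Take $t=\eta^{-1/2}$, and put $F=t\sum_{j\in\mathcal J}[1-|(O_M\cdots O_1)_{jj}|]$. The phase invariance of $P_*$ and Eq.~\eqref{eq:sigma} give $\av{e^F}_*\le e^{20N}$. By Lemma~\ref{lem:entropy}, $\av F\le CN$. Hence
\[
\sum_j\big[1-|(O_M\cdots O_1)_{jj}|\big]=o_P(N).
\]

\emph{Return to $A$.} In the same bases, $T_{jj}=(x^M_j/x^0_j)^{1/2}(O_M\cdots O_1)_{jj}$. Moreover,
\[
\sum_j\Big(1-\frac{x_j^M}{x_j^0}\Big)\le-\ln\det T^\dagger T,
\]
and the right-hand side has mean at most $NM/\kappa\le Cg$. Thus $\sum_j(1-|T_{jj}|)=o_P(N)$. Since $T$ is a contraction, its squared Hilbert--Schmidt distance from a diagonal unitary is $o_P(N)$.

Exchanging particles and holes, and starting the cycle at step $M$, gives the same for $\tilde T$. It therefore holds for $A=\tilde TT$. The diagonal unitary nearest to $A$ is $\operatorname{diag}(e^{i\varphi_j})$.
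\end{proof}

This proves the statement on the orbitals in Theorem~\ref{thm:stat}(b).

\subsection{Displacing the levels}

The steady state solves $n=AnA^\dagger+\tilde B\tilde B^\dagger$ and $1-n=A(1-n)A^\dagger+BB^\dagger$. Fix a polynomial $h$. Replace $B$ by $e^{th(A)/2}B$, and restore the orthonormality of the rows of $(A,B,\tilde B)$ by a change of basis. Since $h(A)$ commutes with $A$, the new steady state is
\begin{equation}\label{eq:flow}
n_t=\Sigma_t^{-1/2}\,n\,\Sigma_t^{-1/2},\qquad\Sigma_t=n+e^{th(A)/2}(1-n)e^{th(A)^\dagger/2}.
\end{equation}
Appendix~\ref{app:flow} proves the following.

\begin{lemma}\label{lem:flow}
The total variation distance between the laws of the spectra of $n_\Delta$ and $n$ tends to zero.
\end{lemma}

Put $\psi(\varphi)=\operatorname{Re}h(e^{i\varphi})$. We expand Eq.~\eqref{eq:flow} in $t=\Delta$. The remainder is $O(\Delta^2)$ in operator norm, because $\|A\|\le1$. By Lemma~\ref{lem:diag}, $h(A)$ may be replaced by $\operatorname{diag}h(e^{i\varphi_j})$ with a squared Hilbert--Schmidt error $o_P(N)$.

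The Hoffman--Wielandt inequality now shows that the ordered spectrum of $n_\Delta$ is within squared $\ell^2$ distance $\Delta^2o_P(N)$ of the ordered configuration
\begin{equation}\label{eq:xpsi}
x^\psi=\big\{x_j-\Delta\,x_j(1-x_j)\,\psi(\varphi_j)\big\}_j .
\end{equation}
By Lemmas~\ref{lem:apriori}(a) and \ref{lem:flow}, few gaps of $n_\Delta$ are much smaller than $\Delta$. Since $\Phi$ is uniformly continuous, we conclude that
\begin{equation}\label{eq:invariance}
\av{\OO_\Phi(x)}-\av{\OO_\Phi(x^\psi)}\to0 .
\end{equation}

So far $\psi$ is any real trigonometric polynomial. Each $\varphi_j$ is uniformly distributed under $P$, because $T_1\mapsto e^{i\phi}T_1$ preserves $P$ and $n$. Replacing $\psi$ by a function at $L^2$ distance $\epsilon$ thus moves the ordered configuration \eqref{eq:xpsi} by $O(\epsilon\Delta)$ per level, in mean square. By the same continuity argument, Eq.~\eqref{eq:invariance} holds for every step function $\psi$.

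\subsection{The Poisson law}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(b)]
Let $\psi$ take independent values, uniform on $[0,\ell]$, on the $R$ arcs. We average Eq.~\eqref{eq:invariance} over these values. The limits below are taken in the order $N,R,K,\ell\to\infty$.

\emph{The displacements may be taken independent.} All displacements lie in $[-\ell\Delta,0]$. If $x_{j+K}-x_j\le\ell\Delta$, at least half of the $K$ gaps in between are at most $2\ell\Delta/K$. By Lemma~\ref{lem:apriori}(a), the mean fraction of such $j$ vanishes as $K\to\infty$.

Consider the term of $\OO_\Phi(x^\psi)$ that starts at the image of $x_j$. Apart from a vanishing fraction of $j$, it depends only on the displacements of the levels with indices in $[j-3K,j+3K]$. By Lemma~\ref{lem:apriori}(d), these levels have distinct colours, apart from a mean fraction of $j$ that vanishes as $R\to\infty$. Their displacements are then independent.

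Hence $\av{\OO_\Phi(x)}$ differs by $o(1)$ from the mean of $\OO_\Phi$ after each $x_j$ has been displaced independently and uniformly over $[-\ell\Delta x_j(1-x_j),0]$.

\emph{Independent displacements give the Poisson law.} Cut the line into cells of length $\sqrt\ell\,\Delta$. If a displaced point lands in a cell that is not contained in its range of displacement, replace it by a uniform point of that cell. This has probability at most $2/[\sqrt\ell\,x_j(1-x_j)]$. By Lemma~\ref{lem:apriori}(b), a vanishing mean fraction of the points is replaced, so the change in $\OO_\Phi$ is negligible.

Given their cells, the points are now independent and uniform. If $r+1$ consecutive points lie in one cell, their normalised gaps are exactly uniform on the simplex. The number of other terms in Eq.~\eqref{eq:O} is at most $r$ times the number of occupied cells.

To count the cells we use Lemma~\ref{lem:apriori}(b) again. All but a vanishing mean fraction of the $x_j$ lie in an interval of length $\ell^{1/4}N\Delta$. Their images occupy $O(N\ell^{-1/4}+\sqrt\ell)$ cells. Therefore $\av{\OO_\Phi}\to\Phi_{\rm P}$.

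\emph{Convergence in probability.} Consider the empirical measure of the shifts of the sequence of ratios $(x_{j+1}-x_j)/(x_{j+2}-x_j)$, as a random measure on $[0,1]^{\mathbb Z}$. Every subsequential limit is almost surely shift invariant. By what we have shown, its mean is the law of these ratios for independent exponential gaps. That law is ergodic, and hence extreme among the invariant laws. So the limit is deterministic.

The passage to modular energies is the same as in part (a), with Lemma~\ref{lem:apriori}(b) supplying the bounded interval.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Compare with the circular ensemble at $\kappa=M/\gamma$ and $\kt=M/\tilde\gamma$, for which $g\asymp Ns$. The directions of the $b_i$ are uniform in both ensembles.

For a Gaussian loss channel, $-\ln(1-|b_v|^2)=|\mu|^2$ is a sum of $N$ independent exponentials of rate $\kappa$. In the circular ensemble the rates are $\kappa+v+k$, $0\le k<N$. Each pair of exponentials contributes at most $(N+M)^2/2\kappa^2$ to the relative entropy. The gain channels are treated in the same way, so $\mathcal K=O(N^2s^2)$.

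If $Ns\to0$, the two ensembles are close in total variation by Pinsker's inequality, and Theorem~\ref{thm:stat}(b) applies. If $N^{-1}\ll s\ll N^{-1/2}$, then $g\to\infty$ and $\mathcal K=o(N)$, and Theorem~\ref{thm:stat}(a) applies.
\end{proof}

\section{Relation to earlier work}\label{sec:earlier}

Parfenov and Burmistrov~\cite{PB} obtain the mean density in the Gaussian model of Ref.~\cite{TK}, to leading order at large $m$ and for an arbitrary density of states $\nu$ of the Hamiltonian. Equation~\eqref{eq:density} holds at every $m$ in the circular model, and it reproduces both of their limits. For ideal leads and $m\gg1$ it is a semicircle of radius $2\sqrt{2/m}$, their result for strong dissipation. For weak contacts it is a semicircle of variance $s/m$ centred at $\ln(\gamma/\tilde\gamma)$. This is their weak-dissipation law for the flat density $\nu=1/2\pi$ of the quasi-energies.

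Costa \emph{et al.}~\cite{Costa} observed numerically the crossover from Poisson to unitary statistics in a Gaussian ensemble of class D. To our knowledge, neither side of this crossover had been proved for a random quadratic Lindbladian. Recent work on random Lyapunov equations concerns the global spectrum~\cite{ZV,Feng}. Bulk universality has been established for polynomials of Wigner matrices~\cite{Poly}, and can be deduced from microscopic loop equations~\cite{BH}. The matrix studied here is not a polynomial in the disorder, and our argument uses no local law. In return it gives statistics averaged over the spectrum, not at a fixed energy.

The following ingredients are known.
\begin{itemize}
\item Truncated unitary matrices~\cite{ZS}, and the interlacing kernel \eqref{eq:step} for their products~\cite{FR,KKS}.
\item The diagonalisation of two-step beta chains by Jacobi polynomials~\cite{DKS}.
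\item Free fermions at finite temperature as a model of levels~\cite{MNS}, and periodic interlacing arrays~\cite{Borodin}.
\item The factor $1/J$ attached to a fixed point, as in the Kac--Rice and Atiyah--Bott formulas.
\item The martingale argument for Eq.~\eqref{eq:azuma}, due to Pemantle and Peres~\cite{PP}.
\item The emergence of Poisson statistics from independent displacements, which goes back to Doob~\cite{Doob}.
\end{itemize}
The new step is to identify the frozen steady state, weighted by $1/J$, with the periodic array, and then to remove the weight at both large and small $g$.

\section{Conclusion}\label{sec:conclusion}

In the circular ensemble the level statistics of the steady state obey a Thouless-type criterion. If the conductance of either contact diverges, all but a vanishing fraction of the occupations can be taken to be Jacobi eigenvalues. This fixes both the density of the modular energies and their Wigner--Dyson spacing statistics, at any number of channels per level. If both conductances vanish and are comparable, the natural orbitals have sharp quasi-energies and the spacing statistics are Poissonian.

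Two problems remain open. The first is the static model with an independent Gaussian Hamiltonian and Gaussian baths, which our theorems do not cover. Corollary~\ref{cor:gauss} keeps its baths but not its Hamiltonian.

The second is the regime of finite $g$, which includes ideal leads with a fixed number of channels. There Proposition~\ref{prop:gas} solves only the weighted ensemble. For two ideal single-channel leads it gives a joint density proportional to
\[
\frac{x_1(x_2-x_1)\cdots(x_N-x_{N-1})(1-x_N)}{\prod_jx_j(1-x_j)},
\]
in which only nearest neighbours repel, and they do so linearly. We expect the unweighted steady state to have intermediate statistics as well, but we have not proved this.

\appendix
\numberwithin{equation}{section}

\section{The action of one channel}\label{app:channel}

It suffices to treat a loss step. Write $\alpha=\alpha_i$, $x=x^{i-1}$ and $y=x^i$. We have $T_i^\dagger T_i=1-bb^\dagger$, where $b$ has the law \eqref{eq:b}. In the eigenbasis of $n^{i-1}$,
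\[
O_i^\dagger n^iO_i=x-x^{1/2}bb^\dagger x^{1/2},\qquad x=\operatorname{diag}(x_j).
\]
With $t_j=|b_j|^2$, the characteristic polynomials satisfy
\begin{equation}\label{eq:secular}
\prod_k\frac{\zeta-y_k}{\zeta-x_k}=1+\sum_j\frac{x_jt_j}{\zeta-x_j}.
\end{equation}
Taking residues, and setting $\zeta=0$, gives
\[
x_jt_j=\frac{\prod_k(x_j-y_k)}{\prod_{k\ne j}(x_j-x_k)},\qquad 1-\sum_jt_j=\prod_j\frac{y_j}{x_j}.
\]
This is a bijection from the open simplex onto the set $0<y_1<x_1<y_2<\dots<y_N<x_N$. Since $\partial t_j/\partial y_k=-t_j/(x_j-y_k)$, the Cauchy determinant gives the Jacobian $V(y)/[V(x)\prod_jx_j]$. The $t_j$ have the density $(\alpha)_N(1-\sum_jt_j)^{\alpha-1}$. Multiplying the two yields Eq.~\eqref{eq:step}.

The eigenvector with eigenvalue $y_j$ has components proportional to $x_k^{1/2}b_k/(x_k-y_j)$. The squared norm of this vector is minus the derivative of \eqref{eq:secular} at $\zeta=y_j$. Hence
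\[
|(O_i)_{jj}|^2=\prod_{k\ne j}\frac{(x_j-y_k)(y_j-x_k)}{(x_j-x_k)(y_j-y_k)}=\prod_{k\ne j}\Big[1-\frac{(x_j-y_j)(x_k-y_k)}{(x_j-x_k)(y_j-y_k)}\Big].
\]
By interlacing, each factor lies in $(0,1)$. We bound one minus the product by the sum of the subtracted terms, and use $|u-v|=2\sqrt{uv}\,\sinh(|\ln(u/v)|/2)$. This gives Eq.~\eqref{eq:cross}.

\section{The Jacobi ensemble with arbitrary parameters}\label{app:jacobi}

The sine kernel for the Jacobi ensemble is classical. We need it uniformly in $a,\tilde a\ge0$, and give a short proof by the operator method (cf.\ Ref.~\cite{Bornemann}).

The functions $p_k\sqrt w$ are eigenfunctions of
\[
\mathcal H=-\frac{\dd}{\dd x}x(1-x)\frac{\dd}{\dd x}+\frac{a^2}{4x}+\frac{\tilde a^2}{4(1-x)},
\]
with eigenvalues $(k+\frac{a+\tilde a}2)(k+\frac{a+\tilde a}2+1)$. With $\Lambda=N+\frac{a+\tilde a}2$, the kernel of $\mathbb D_0$ is therefore the spectral projection $\mathbf 1(\mathcal H<\Lambda^2)$. On $(x_-,x_+)$ we have
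\[
\Lambda^2-\frac{a^2}{4x}-\frac{\tilde a^2}{4(1-x)}=x(1-x)[\pi N\rho(x)]^2,\qquad
\rho(x)=\frac\Lambda{\pi N}\frac{\sqrt{(x_+-x)(x-x_-)}}{x(1-x)}.
\]
The integral of $\rho$ equals $(\Lambda/N)\big[1-\sqrt{x_+x_-}-\sqrt{(1-x_+)(1-x_-)}\,\big]=1$. In the variable $\beta$, the density $\rho$ becomes \eqref{eq:density}.

Put $x=x_-+(x_+-x_-)v$. As a probability density in $v$, $\rho$ is a mixture of densities proportional to $\sqrt{v(1-v)}/(v+v_0)$ and $\sqrt{v(1-v)}/(1-v+v_1)$, with $v_0,v_1\ge0$. It thus lies between $c\sqrt{v(1-v)}$ and $C/\sqrt{v(1-v)}$, with absolute constants. Consequently the quantiles of $\rho$ between $\epsilon$ and $1-\epsilon$ have $v$ bounded away from $0$ and $1$. They span a bounded range of $\beta$. Near them $\rho$, $x$ and $1-x$ change by a relative amount $O(1/N)$ over a distance $1/N\rho$.

Let $\bar x_l$ be the quantile of order $l/N$, with $\epsilon\le l/N\le1-\epsilon$, and use the coordinate $u=N\rho(\bar x_l)(x-\bar x_l)$. On smooth compactly supported functions of $u$,
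\[
\frac{\mathcal H-\Lambda^2}{\bar x_l(1-\bar x_l)[N\rho(\bar x_l)]^2}\longrightarrow-\frac{\dd^2}{\dd u^2}-\pi^2
\]
along any sequence of parameters and indices with $N\to\infty$. These functions form a core for the limit, so the convergence holds in the strong resolvent sense. Zero is not an eigenvalue of the limit. Hence the rescaled kernel converges strongly to the sine projection.

Let $m_l$ be the mean number of points in $[\bar x_l,\bar x_{l+1}]$. Lower semicontinuity of the trace gives $\liminf m_l\ge1$, uniformly in this range of $l$. Since $\sum_lm_l\le N$, we obtain
\[
\frac1N\sum_{l=0}^{N-1}|m_l-1|\to0 .
\]
This proves the convergence of the mean distribution function.

It also shows that, outside a set of $o(N)$ indices $l$, the traces of the rescaled kernel on bounded intervals converge to those of the sine kernel. For positive operators, strong convergence together with convergence of the traces implies convergence in trace norm. So the point processes converge to the sine process.

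The sum of the terms of $N\OO_\Phi$ that start in $[\bar x_l,\bar x_{l+1}]$ is an almost surely continuous functional of the limiting process. It is bounded by a multiple of the number of points in that interval, which is uniformly integrable because its mean converges. Its mean therefore tends to $\Phi_{\sin}$. The remaining intervals contain $o(N)$ points on average. Summing over $l$ gives $\mathbb D_0(\OO_\Phi)\to\Phi_{\sin}$.

\section{The Jacobian of the deformation}\label{app:flow}

We prove Lemma~\ref{lem:flow}. Let $\dd v$ be the invariant probability measure on the triples $(A,B,\tilde B)$ with orthonormal rows.

\paragraph{The law of the triple.}
Under $\dd v$ the block $\tilde B$ has density $\propto\det(1-\tilde B\tilde B^\dagger)^M$~\cite{ZS}. Given $\tilde B$, the pair $(A,B)$ is $(1-\tilde B\tilde B^\dagger)^{1/2}$ times an independent Haar matrix with orthonormal rows. In the circular ensemble the exponent $M$ is replaced by $\kt$, and the last matrix has the weight $|\det T|^{2\kappa}$. Since $|\det T|^2=|\det A|^2/\det(1-\tilde B\tilde B^\dagger)$, the law of the triple is proportional to
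\begin{equation}\label{eq:triple}
|\det A|^{2\kappa}\det(1-\tilde B^\dagger\tilde B)^{\kappa'}\,\dd v,\qquad\kappa'=\kt-\kappa-M .
\end{equation}

\paragraph{Dropping the normalisation.}
Consider all triples for which $A$ has spectral radius less than one and the matrices
\[
G=\sum_{k\ge0}A^kBB^\dagger A^{\dagger k},\qquad\tilde G=\sum_{k\ge0}A^k\tilde B\tilde B^\dagger A^{\dagger k}
\]
are positive definite. Put $\Sigma=G+\tilde G$. Up to a null set, the triples with orthonormal rows form the slice $\Sigma=1$, on which $\tilde G=n$.

The group $GL_N(\mathbb C)$ acts by $(A,B,\tilde B)\mapsto(XAX^{-1},XB,X\tilde B)$, and it sends $\Sigma$ to $X\Sigma X^\dagger$. The occupations are the eigenvalues of $\Sigma^{-1}\tilde G$ and are invariant. The weight in \eqref{eq:triple} becomes invariant if we write $\tilde B^\dagger\Sigma^{-1}\tilde B$ for $\tilde B^\dagger\tilde B$. The measure
\[
\dd\mathfrak m=J^{-1}(\det\Sigma)^{-2M}\,\dd A\,\dd B\,\dd\tilde B
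\]
is also invariant. The linear map $Y\mapsto Y-AYA^\dagger$, of determinant $J$, sends $\Sigma-1$ to $AA^\dagger+BB^\dagger+\tilde B\tilde B^\dagger-1$. Hence $\delta(\Sigma-1)\,\dd\mathfrak m$ is a constant multiple of $\dd v$.

Let $F\ge0$ be invariant. Let $\chi\ge0$ be a function whose integral over the group, along every orbit, equals one. The group is unimodular, so by Fubini's theorem $\int F\chi\,\dd\mathfrak m$ does not depend on $\chi$. Choosing $\chi$ to depend only on $\Sigma$ shows that this integral is a fixed multiple of $\int F\,\dd v$.

The deformation $B\mapsto e^{th(A)/2}B$ is a bijection that commutes with the group, so it maps one admissible $\chi$ to another. Its Lebesgue Jacobian is $e^{Mt\operatorname{Re}\tr h(A)}$. It does not change $A$ or $\tilde B$, and it takes $\Sigma=1$ to the matrix $\Sigma_t$ of Eq.~\eqref{eq:flow}. Changing variables, we obtain for every bounded function $f$ of the spectrum
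\begin{equation}\label{eq:RN}
\av{f(n)}=\av{f(n_t)\,\mathcal R_t},\qquad
\mathcal R_t=\frac{e^{Mt\operatorname{Re}\tr h(A)}}{(\det\Sigma_t)^{2M}}\bigg[\frac{\det(1-\tilde B^\dagger\Sigma_t^{-1}\tilde B)}{\det(1-\tilde B^\dagger\tilde B)}\bigg]^{\kappa'} .
\end{equation}
In particular, $\av{\mathcal R_t}=1$.

\paragraph{The Jacobian is close to one.}
For $|t|\le\Delta$ we have $\Sigma_t=1+O(\Delta)$, and its first two derivatives are bounded in operator norm by a constant depending on $h$. Also $\av{\|\tilde B\|_\HS^2}\le g$. With probability tending to one, $\|\tilde B\|_\HS^2\le\frac12$, and then
\[
|\partial_t^2\ln\mathcal R_t|\le C_h\big(MN+|\kappa'|\,\|\tilde B\|_\HS^2\big).
\]
Since $|\kappa'|\le CNM/g$, the right-hand side has mean $O(MN)$. As $MN\Delta^2=1/N$ and $\mathcal R_0=1$, it follows that $\mathcal R_\Delta\mathcal R_{-\Delta}\to1$ in probability. By Fatou's lemma,
\[
\big\langle(\mathcal R_\Delta^{1/2}-\mathcal R_{-\Delta}^{1/2})^2\big\rangle=2-2\big\langle(\mathcal R_\Delta\mathcal R_{-\Delta})^{1/2}\big\rangle\to0 .
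\]
Therefore $\mathcal R_\Delta\to1$ in probability. Its mean is one, so it also converges in $L^1$. Equation~\eqref{eq:RN} now gives the lemma.

\end{document}
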